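\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qp}{\mathcal{Q}_+}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{Exact cubic bounds and finite convergence for nonconvex quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when bounds with polynomial Lagrange multipliers are exact for nonconvex quadratic programs with linear constraints. We prove that the cubic bound, applied to the box in slack form, is exact for every box-constrained quadratic program in three variables. The proof determines all valid quadratic inequalities for the cube: the semidefinite, RLT and triangle inequalities are completed by one five-parameter family and its symmetric images. We then consider polytopes whose constraint hyperplanes meet transversally, such as boxes and simplices. On such a polytope, Schm\"udgen's hierarchy converges finitely for every quadratic objective if and only if the dimension is at most four. In any dimension, failure forces a critical point lying on five constraint hyperplanes. From dimension four on, no single level is exact for all objectives.
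\end{abstract}

\noindent\textbf{Keywords:} Nonconvex quadratic programming; Semidefinite relaxation; Reformulation-linearization technique; Finite convergence

\section{Introduction}

We consider the quadratic program
\begin{equation}\tag{QP}\label{QP}
\begin{array}{ll}
\min & q(x)=x^TQx+2c_0^Tx+b_0\\
\text{s.t.} & \ell_i(x)\ge 0,\quad i=1,\dots,m,
\end{array}
\end{equation}
where $Q$ is a real symmetric $n\times n$ matrix and the $\ell_i$ are affine. The feasible set $\X$ is assumed to be bounded with nonempty interior. The main example is the box $B_n=[0,1]^n$.

Branch-and-bound methods for \eqref{QP} depend on good lower bounds. Zamani \cite{Za} obtained such bounds by letting the Lagrange multipliers depend on $x$. Affine multipliers give a \emph{quadratic bound}, which is dual to the Shor relaxation with the inequalities of the reformulation-linearization technique (RLT). Quadratic multipliers give a \emph{cubic bound}, and iterating the construction gives a hierarchy. He asked whether this hierarchy converges in finitely many steps, and if so in how many.

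On $B_n$ the quadratic bound is exact for all objectives if and only if $n\le2$ \cite{AB}. The case $n=3$ has been studied at length. Anstreicher and Burer \cite{AB} solved it by a disjunctive semidefinite program built on a triangulation of the cube. This formulation does not display the missing inequalities, nor does it tell whether a standard relaxation is exact. Burer and Letchford \cite{BL} showed that adding the triangle inequalities is not enough, and left the description of the convex hull open. Anstreicher and Puges \cite{AP} narrowed the gap with further linear and second-order cone inequalities. Exact relaxations are known for submodular objectives in three variables \cite{BNW} and under sparsity assumptions \cite{Kh}.

For sum-of-squares hierarchies, finite convergence holds when all minimizers are nondegenerate \cite{Nie}. Without this assumption it holds for all polynomials on polygons \cite{Sch}, but not for all polynomials in dimension three. For quadratics on a simplex, it holds in dimension four by a theorem of Schweighofer and Vargas \cite{SV}, which completed work of Laurent and Vargas \cite{LV1}. It fails in dimension five \cite{LV2}.

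In this paper we prove two main results. First, the cubic bound, with the box written in slack form, is exact on $B_3$. We obtain this from a complete list of generators for the quadratics that are nonnegative on the cube, which solves the problem of Burer and Letchford. Second, the finite convergence theorem for the four-dimensional simplex holds on every polytope of dimension at most four whose constraint hyperplanes meet transversally. It follows from a criterion that is valid in all dimensions. The second result concerns Schm\"udgen's hierarchy, which contains Zamani's. For boxes we obtain the following picture, in which the first row is from \cite{AB}.

\begin{center}
\begin{tabular}{ll}
\hline
$n\le2$ & the quadratic bound is always exact\\
$n=3$ & the cubic bound is always exact, the quadratic bound is not\\
$n=4$ & each instance is solved by some Schm\"udgen level; no level solves all\\
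$n\ge5$ & some instance is solved by no level of either hierarchy\\
\hline
\end{tabular}
\end{center}

Section 2 collects the facts about quadratic bounds that we need. Section 3 treats the cubic bound, and Section 4 treats finite convergence.

\subsection{Notation}

A quadratic is a polynomial of degree at most two. We write $\Qp(\X)$ for the cone of quadratics that are nonnegative on $\X$, and $\Sigma$ for the cone of sums of squares of affine functions. For $q\in\Qp(\X)$ we set $Z(q)=\{x\in\X:q(x)=0\}$. The unit vectors are $e_i$, and $e$ is the vector of ones.

On the box we write $\bar x_i=1-x_i$, and call $x_i$ and $\bar x_i$ the \emph{bound factors}. A \emph{switching} replaces some $x_i$ by $\bar x_i$. The symmetries of the box are generated by switchings and permutations of coordinates.

A cone $\mathcal C$ of polynomials nonnegative on $\X$ defines the lower bound $\sup\{\lambda:q-\lambda\in\mathcal C\}$ for \eqref{QP}. The bound is \emph{exact} if it equals the optimal value.

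\section{Quadratic bounds}

The quadratic bound is defined by the cone
\[
\K_0=\Sigma+\Big\{\sum_{i,j}\nu_{ij}\ell_i\ell_j:\ \nu_{ij}\ge0\Big\}.
\]
Since $\X$ is bounded, Farkas' lemma shows that every affine function nonnegative on $\X$, including the constant $1$, is a nonnegative combination of the $\ell_i$. Hence $\K_0$ contains the product of any two such functions.

Diananda \cite{Di} proved that a copositive matrix of order at most four is the sum of a positive semidefinite matrix and a nonnegative matrix. We need a version with free variables. For $W\subseteq\{1,\dots,n\}$, put $K_W=\{x:x_i\ge0\text{ for }i\in W\}$. For $x\in K_W$, put $S(x)=\{i\in W:x_i>0\}$.

\begin{lemma}\label{dia}
Let $f$ be a quadratic form on $\R^n$.
\begin{enumerate}
\item[(a)] If $f(x)\ge0$ for all $x\in K_W$ with $|S(x)|\le1$, then $f=\sigma+\tilde f$. Here $\sigma$ is a sum of squares of linear forms, and $\tilde f$ is a quadratic form in $x_W$ with nonnegative diagonal.
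\item[(b)] If $f\ge0$ on $K_W$ and $|W|\le4$, then $f$ is a sum of squares of linear forms plus a nonnegative combination of products $x_ix_j$ with distinct $i,j\in W$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M$ be the matrix of $f$. Its block on the coordinates outside $W$ is positive semidefinite. Let $v$ be a null vector of this block, extended by zeros. For $i\in W$ we have $f(e_i+\lambda v)\ge0$ for all real $\lambda$, so $(Mv)_i=0$. We can therefore complete squares in the coordinates outside $W$. This gives $f=\sigma+\tilde f$, where $\tilde f(x_W)$ is the minimum of $f$ over those coordinates, and proves (a). In (b) the form $\tilde f$ is copositive, and Diananda's theorem applies.
\end{proof}

The next lemma uses the classical device of subtracting a zero of a copositive form.

\begin{lemma}\label{facet}
Let $q\in\Qp(\X)$ be nonnegative on the whole hyperplane $\{\ell_i=0\}$, and suppose that some $p\in Z(q)$ has $\ell_i(p)>0$. Then $q\in\K_0$.
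\end{lemma}
\begin{proof}
Write $\hat x=(x,1)$ and $q(x)=\hat x^TM\hat x$. Put $\lambda(x)=\ell_i(x)/\ell_i(p)$. Since $q(p)=0$,
\[
q(x)=(\hat x-\lambda(x)\hat p)^TM(\hat x-\lambda(x)\hat p)+\lambda(x)\,\nabla q(p)^T(x-p).
\]
The vector $\hat x-\lambda(x)\hat p$ lies in the linear span of $\{\hat y:\ell_i(y)=0\}$, on which $M$ is positive semidefinite. So the first term is in $\Sigma$. The second term is a product of two affine functions that are nonnegative on $\X$.
\end{proof}

To prove that a bound is exact, it is enough to match zero sets.

\begin{lemma}\label{crit}
Let $\mathcal C\subseteq\Qp(\X)$ be a closed convex cone. Suppose that for every nonzero $q\in\Qp(\X)$, some nonzero $h\in\mathcal C$ vanishes on $Z(q)$. Then $\mathcal C=\Qp(\X)$.
\end{lemma}
\begin{proof}
The dual cone $\mathcal M$ of $\Qp(\X)$ consists of the finite nonnegative combinations of evaluations at points of $\X$. Integration over $\X$ defines an interior point $y_0$ of $\mathcal M$.

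If $\mathcal C\ne\Qp(\X)$, there is a functional $y\notin\mathcal M$ that is nonnegative on $\mathcal C$. The segment from $y_0$ to $y$ meets the boundary of $\mathcal M$ at a point $y_1\neq y$. Thus $y_1$ is positive on $\mathcal C\setminus\{0\}$. As a boundary point, $y_1$ annihilates some nonzero $q\in\Qp(\X)$, so it is a combination of evaluations at points of $Z(q)$. It then annihilates the corresponding $h$, a contradiction.
\end{proof}

\section{Cubic bounds}

For $k\ge1$ define
\[
\K_k=\Big\{q\text{ quadratic}:\ q=\sum_{i=1}^m\ell_iq_i\ \text{ with }q_1,\dots,q_m\in\K_{k-1}\Big\}.
\]
These cones increase with $k$. We call the bound defined by $\K_1$ the cubic bound. On $B_3$ it is a semidefinite program with six matrix blocks of order four.

The relation to \cite{Za} is as follows. There, the bound factors are multiplied by convex quadratics that are nonnegative on the feasible set, and a cubic with nonnegative coefficients may be added. Such a multiplier is an element of $\Sigma$ plus a nonnegative affine function. If the box is written in the slack form $x+s=e$, $x,s\ge0$, the added cubic supplies all products of three bound factors. The cubic bound of \cite{Za} is then the one defined by $\K_1$, and the later members of its hierarchy are defined by $\K_2,\K_3,\dots$. Without slack variables, the second member of that hierarchy is at least as strong as $\K_1$.

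Until Corollary \ref{sparse} we take $\X=B_3$. The triangle inequalities are the symmetric images of $t\ge0$, where
\begin{equation}\label{tri}
t=x_1x_2x_3+\bar x_1\bar x_2\bar x_3=1-x_1-x_2-x_3+x_1x_2+x_1x_3+x_2x_3 .
\end{equation}
Clearly $t\in\K_1$. Its zeros in $B_3$ are the six edges that contain neither $0$ nor $e$. These lie neither in a plane nor in two facets, so $t\notin\K_0$.

We introduce one more family. For $a_1,a_2,a_3,\delta\ge0$ and $c\in\R$, let
\begin{equation}\label{fam}
h=L^2+\delta(2c+\delta)\,\bar x_1\bar x_2+2a_3\delta\,x_3(x_1+x_2-1),\qquad L=a^Tx-c .
\end{equation}

\begin{proposition}\label{ident}
Every function \eqref{fam} belongs to $\K_1$.
\end{proposition}
\begin{proof}
We claim that
\[
h=x_1L^2+\bar x_1(L-\delta\bar x_2)^2+\delta^2\bar x_1\bar x_2x_2+2\delta\,\bar x_1\bar x_2(a_1x_1+a_2x_2)+2a_3\delta\,x_1x_2x_3 .
\]
The first three terms add up to $L^2-2\delta\bar x_1\bar x_2L+\delta^2\bar x_1\bar x_2$. Adding the fourth gives $L^2+\delta(2c+\delta)\bar x_1\bar x_2-2a_3\delta\,\bar x_1\bar x_2x_3$. The claim now follows from $x_1x_2-\bar x_1\bar x_2=x_1+x_2-1$.
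\end{proof}

The family is characterized by its zeros on the five edges
\[
E_1=(1,0,*),\quad E_2=(1,*,0),\quad E_3=(*,1,0),\quad E_4=(0,1,*),\quad E_5=(0,0,*),
\]
where $*$ marks the coordinate that varies.

\begin{lemma}\label{five}
Let $q\in\Qp(B_3)$ be nonzero, with a zero in the relative interior of each of $E_1,\dots,E_5$. Then $q$ has the form \eqref{fam} with $a_3>0$. Moreover, $L$ vanishes at the first four zeros and $L-\delta$ vanishes at the fifth.
\end{lemma}
\begin{proof}
On an edge parallel to $e_i$ with an interior zero at $x_i=s$, we have $q=Q_{ii}(x_i-s)^2$. So $Q_{ii}\ge0$, and we put $a_i=\sqrt{Q_{ii}}$. The function $a_i(x_i-s)$ is a square root of $q$ on this edge. It is nonpositive at the lower endpoint and nonnegative at the upper one.

The edges $E_1,E_2$ share their lower endpoint, $E_2,E_3$ share their upper endpoint, and $E_3,E_4$ share their lower endpoint. The four square roots therefore agree at the shared vertices. They are restrictions of a single function $L=a^Tx-c$.

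The quadratic $q-L^2$ has no terms $x_i^2$ and vanishes on $E_1,\dots,E_4$. Its restriction to $x_3=0$ is thus a multiple of $\bar x_1\bar x_2$, and its coefficient of $x_3$ is a multiple of $x_1+x_2-1$. Hence
\[
q=L^2+\alpha\,\bar x_1\bar x_2+\gamma\,x_3(x_1+x_2-1).
\]
Evaluating at the midpoint of the zeros on $E_1$ and $E_2$ gives $\gamma\ge0$.

Suppose $a_3=0$. Then $L(1,0,0)=0$, so $a_2=0$, and in the same way $a_1=0$. Thus $L=0$. Also $q$ vanishes on all of $E_5$, so $\alpha=\gamma=0$ and $q=0$. Therefore $a_3>0$.

Put $\delta=\gamma/(2a_3)$. On $E_5$ we have $q=(L-\delta)^2+\alpha-\delta(2c+\delta)$. This function has minimum value zero at an interior point. So $L=\delta$ at that point, and $\alpha=\delta(2c+\delta)$.
\end{proof}

\begin{theorem}\label{cube}
The convex cone $\Qp(B_3)$ is generated by
\begin{enumerate}
\item[(i)] the squares of affine functions,
\item[(ii)] the products of two bound factors,
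\item[(iii)] the symmetric images of \eqref{tri},
\item[(iv)] the symmetric images of the functions \eqref{fam}.
\end{enumerate}
Consequently $\K_1=\Qp(B_3)$, and the cubic bound is exact for every box-constrained quadratic program in three variables.
\end{theorem}
\begin{proof}
Let $\mathcal C$ be the cone generated by (i)--(iv). By Proposition \ref{ident}, $\mathcal C\subseteq\K_1\subseteq\Qp(B_3)$. The function \eqref{fam} is homogeneous in its parameters, and it is zero only if all of them are zero. So $\mathcal C$ is generated by a compact set of nonzero functions that are nonnegative on $B_3$, and it is closed.

We apply Lemma \ref{crit}. Let $q\in\Qp(B_3)$ be nonzero and put $Z=Z(q)$. We may assume that no nonzero function of type (i), (ii) or (iii) vanishes on $Z$. It suffices to show that $q$ itself is then of type (iv).

By this assumption, $q\notin\K_0$ and $Z$ is not contained in a plane. A zero in the interior of the cube would give $q\in\Sigma$. A zero in the relative interior of a facet would make $q$ nonnegative on the plane of that facet, and Lemma \ref{facet} would give $q\in\K_0$. Hence \emph{all zeros lie on edges}.

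Call a zero an \emph{$i$-zero} if its $i$th coordinate is strictly between $0$ and $1$. Its other two coordinates are then $0$ or $1$. Since $x_i\bar x_i$ does not vanish on $Z$, there is an $i$-zero for each $i$. In particular $Q_{ii}\ge0$.

Switching $x_i$ changes the signs of the two entries $Q_{ij}$ with $j\neq i$. We may thus assume that $Q_{12},Q_{13},Q_{23}$ are all nonpositive or all positive.

\emph{Case 1: they are nonpositive.} (For this case compare \cite{BNW}.) Write $\wedge$ and $\vee$ for the componentwise minimum and maximum. Then $q(p\wedge p')+q(p\vee p')\le q(p)+q(p')$, so $Z$ is closed under both operations.

Let $p$ be an $i$-zero and $p'$ a $j$-zero, with $i\ne j$. If $p_j=p'_i=1$, then $p\wedge p'$ has two fractional coordinates. If $p_j=p'_i=0$, the same holds for $p\vee p'$. Therefore $p_j=1-p'_i$. In particular, all $i$-zeros have the same $j$th coordinate.

After exchanging $i$ and $j$ if necessary, this coordinate is $0$. If $v\in Z$ and $v_i<1$, then $p\vee v$ is an $i$-zero, so $v_j=0$. Thus $\bar x_ix_j$ vanishes on $Z$, contrary to our assumption.

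\emph{Case 2: they are positive.} Let $p\le p'$ be zeros and put $d=p'-p$. The value of $q$ at their midpoint is $-d^TQd/4$, so $d^TQd\le0$. Hence
\begin{equation}\label{anti}
\text{two comparable zeros differ in at most one coordinate.}
\end{equation}
Some zero has $t>0$. The map $x\mapsto e-x$ preserves $Q$, so after this map and a permutation we may assume that the zero is $p=(0,0,s)$ with $0\le s<1$. If $s=0$, then \eqref{anti} shows that $x_1x_2$ vanishes on $Z$. So $0<s<1$, and $p$ is interior to $E_5$.

We now use \eqref{anti} repeatedly. Comparison with $p$ shows that no zero has $x_1>0$ and $x_3=1$. So every $1$-zero has $x_3=0$. Comparison with a $1$-zero then shows that no $3$-zero lies on the edge $(1,1,*)$. Some zero has $x_1x_3>0$, and by these two facts it is interior to $E_1$. Comparison with this zero excludes $1$-zeros on $(*,0,0)$, so there is a zero interior to $E_3$.

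Exchanging $x_1$ and $x_2$ in this argument gives zeros interior to $E_4$ and $E_2$. By Lemma \ref{five}, $q$ is of type (iv).
\end{proof}

\begin{example}
Suppose that $\max(a_1,a_2)<c<a_1+a_2$, $\delta>0$ and $c+\delta<a_3$. Then \eqref{fam} has an interior zero on each of $E_1,\dots,E_5$. By Lemma \ref{five}, these five zeros determine it up to a positive factor among the nonzero elements of $\Qp(B_3)$. So it spans an exposed ray, which is not of type (i), (ii) or (iii). For instance,
\[
(2x_1+2x_2+5x_3-3)^2+7\bar x_1\bar x_2+10x_3(x_1+x_2-1)
\]
vanishes at $(1,0,\frac15)$, $(1,\frac12,0)$, $(\frac12,1,0)$, $(0,1,\frac15)$ and $(0,0,\frac45)$. At the other end of the family, $a_1=a_2=c=0$ and $a_3=\delta=1$ give a switching of one of the extended triangle inequalities of \cite{AP}.
\end{example}

Each family in (iv) can be imposed by a single matrix inequality. For $x\in\R^3$ and a symmetric $3\times3$ matrix $X$, put
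\[
Y=\begin{pmatrix}1&x^T\\x&X\end{pmatrix},\qquad u=1-x_1-x_2+X_{12},\qquad v=(-u,\,0,\,0,\,X_{13}+X_{23}-x_3)^T .
\]

\begin{corollary}
The pair $(x,X)$ lies in $\conv\{(y,yy^T):y\in B_3\}$ if and only if $Y\succeq0$, the RLT and triangle inequalities hold, and each of the $24$ symmetric versions of the following condition holds:
\[
\begin{pmatrix}Y&v\\v^T&u\end{pmatrix}\succeq\begin{pmatrix}0&0\\0&N\end{pmatrix}
\quad\text{for some entrywise nonnegative symmetric }4\times4\text{ matrix }N.
\]
\end{corollary}
\begin{proof}
The linearization of \eqref{fam} is the quadratic form of the matrix on the left, evaluated at $(-c,a_1,a_2,a_3,\delta)\in\R\times\R_+^4$. By Lemma \ref{dia}(b), the condition says that all these values are nonnegative. The family \eqref{fam} is invariant under exchanging $x_1$ and $x_2$, so the $48$ symmetries give $24$ versions. Now apply Theorem \ref{cube} and separation.
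\end{proof}

In any dimension, Theorem \ref{cube} shows that the cubic bound implies every valid quadratic inequality for the box that involves at most three variables. It also gives the following exactness result.

\begin{corollary}\label{sparse}
Let $\X=B_n$, and let $r$ be the number of indices with $Q_{ii}\le0$. On the other indices, consider the graph that joins $i$ and $j$ when $Q_{ij}\ne0$. If its components have at most three vertices, then the bound defined by $\K_{r+1}$ is exact.
\end{corollary}
\begin{proof}
Assume that $\min_{B_n}q=0$. If $r=0$, then $q$ is a sum of nonnegative quadratics in disjoint groups of at most three variables. Each is in $\K_1$, by Theorem \ref{cube} or by \cite{AB}. If $Q_{ii}\le0$, write
\[
q=\bar x_i\,q|_{x_i=0}+x_i\,q|_{x_i=1}-Q_{ii}\,x_i\bar x_i
\]
and use induction on $r$.
\end{proof}

\section{Finite convergence}

Let $T=T(\X)$ be the set of finite sums of polynomials $s^2\prod_{i\in I}\ell_i$, where $s\in\R[x]$ and $I\subseteq\{1,\dots,m\}$. Let $T_d$ be the subset in which every summand has degree at most $d$. The bounds defined by the cones $T_d$ form Schm\"udgen's hierarchy, and $\K_k\subseteq T_{k+2}$.

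Each $T_d$ is closed because $\X$ has interior points \cite[Ch.~4]{Ma}. So some level is exact if and only if $q-\min_\X q\in T$. We use two classical theorems; see \cite{Ma}.
\begin{itemize}
\item (Schm\"udgen) Every polynomial that is positive on $\X$ belongs to $T$.
\item (Krivine--Stengle) If a polynomial $f$ vanishes on $\{x\in\X:a(x)\le0,\ g(x)=0\}$, then $\tau a-f^{2r}\in T+g\,\R[x]$ for some $\tau\in T$ and $r\ge1$.
\end{itemize}

We call the constraints \emph{transversal} if, at every point of $\R^n$, the $\ell_i$ that vanish there have linearly independent gradients. Infeasible points are included in this condition. It holds for boxes and simplices. For fixed nonzero gradients, it holds for almost all constant terms.

Transversality passes to each face $F$. We describe $F$ in $\aff F$ by the constraints that do not vanish identically on it, and define $T(F)$ accordingly.

\begin{theorem}\label{main}
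Suppose that the constraints are transversal, and let $q\in\Qp(\X)\setminus T$. Then there are a face $F$ of $\X$ and a point $o\in\aff F$, possibly outside $\X$, such that
\begin{enumerate}
\item[(i)] the restriction of $q$ to $\aff F$ and its gradient vanish at $o$;
\item[(ii)] at least five of the $\ell_i$ vanish at $o$ without vanishing identically on $F$.
\end{enumerate}
In particular $\dim F\ge5$. Thus $\Qp(\X)\subseteq T$ whenever $n\le4$.
\end{theorem}
\begin{proof}
Choose a minimal face $F$ with $q|_F\notin T(F)$. It is not a vertex. Working in $\aff F$, we may assume that $F=\X$. So $q\ne0$, and the restriction of $q$ to every facet $G$ belongs to $T(G)$. Put $Z=Z(q)$.

\emph{Step 1: localization.} This step follows the archimedean local--global principle of \cite{KMS,Sch}. Let $D=\{s\in\R[x]:sq\in T\}$, and let $\mathfrak d$ be the ideal generated by $D$. Note that $q\in D$. The elements of $D$ are nonnegative on $\X$, since $q>0$ on a dense subset.

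Suppose that $1=\sum_jb_js_j$ with $s_j\in D$ and $b_j\in\R[x]$. Then $s=\sum_js_j$ is positive on $\X$. Choose a polynomial $u$ so close to $1/s$ on $\X$ that all $b'_j=u+(1-us)b_j$ are positive on $\X$. Then $b_j'\in T$ and $\sum_jb'_js_j=1$. Hence $q=\sum_jb'_j(s_jq)\in T$, which is false. By Hilbert's Nullstellensatz, $\mathfrak d$ therefore has a zero $\omega\in\mathbb C^n$. Define
\[
P=\{f\in\R[x]:\ u^2f\in T+\mathfrak d q\ \text{ for some }u\in\R[x]\text{ with }u(\omega)\ne0\},\qquad J=P\cap(-P).
\]
The set $P$ contains $T$ and is closed under sums and products, so $J$ is an ideal. If a sum of elements of $P$ lies in $J$, then each summand lies in $J$. If $u^2f\in J$ and $u(\omega)\ne0$, then $f\in J$. Moreover,
\begin{equation}\label{key}
q\notin P,\qquad\text{and}\qquad sq\in P\ \Longrightarrow\ sq\in J\quad\text{for all }s\in\R[x].
\end{equation}
Indeed, suppose $u^2sq\in T+dq$ with $d\in\mathfrak d$ and $u(\omega)\neq0$. Then $u^2s-d\in D$, so $u^2s\in\mathfrak d$. This gives $sq\in J$. For $s=1$ it contradicts $u(\omega)\ne0$.

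\emph{Step 2: the relevant zeros.} A \emph{cell} is a nonempty intersection of $Z$ with the relative interior of a face. On the affine hull of such a face, $q$ is nonnegative and its zeros form an affine subspace. So each cell is convex and open in its affine hull.

Let $Z_\omega$ be the union of the cells whose complexified affine hull contains $\omega$. For each other cell, choose a real affine function that vanishes on the cell but not at $\omega$. Let $u_0$ be the product of these functions.

A polynomial that is nonzero at $\omega$ is nonzero on a dense subset of each cell in $Z_\omega$. It follows that the elements of $P$ are nonnegative on $Z_\omega$, and that the elements of $J$ vanish there.

\smallskip\noindent
\textbf{Claim 1.} \emph{Let $g\in P$ and $a,f\in\R[x]$, and suppose that $f$ vanishes on $\{p\in Z_\omega:a(p)\le0\}$. If $q-ga\in P$ or $ga\in J$, then $f^{2r}g\in J$ for some $r\ge1$.}

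\smallskip
The polynomial $u_0f$ vanishes on $\{x\in\X:a\le0,\ q^2=0\}$, and $q^2\in J$. By the Krivine--Stengle theorem, $w=\tau a-(u_0f)^{2r}\in P$ for some $\tau\in T$ and $r\ge1$. We have
\[
\tau ga=gw+(u_0f)^{2r}g,\qquad \tau q=\tau(q-ga)+gw+(u_0f)^{2r}g .
\]
If $ga\in J$, use the first identity. If $q-ga\in P$, use the second together with \eqref{key}. In both cases $(u_0f)^{2r}g$ is one summand in a sum of elements of $P$ that lies in $J$. This proves the claim.

If $Z_\omega$ were empty, the choice $g=f=1$, $a=q$ would give $1\in J$, contrary to \eqref{key}. So $Z_\omega\ne\emptyset$.

\emph{Step 3: products of constraints.} Let $o=\operatorname{Re}\omega$. This point lies in the affine hull of every cell in $Z_\omega$, so $q(o)=0$. Let $W$ be the set of indices of constraints that vanish at some point of $Z_\omega$. Such a constraint vanishes on the whole cell of that point, and hence at $o$.

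By transversality, after renumbering the constraints we can choose affine coordinates with origin $o$ in which $\ell_i=x_i$ for $i\in W$. Near each point of $Z_\omega$, the polytope $\X$ coincides with the cone $K_W$.

Let $\mathcal E$ be the set of pairs $\{i,j\}\subseteq W$, $i\neq j$, with $x_ix_j\in J$. For $\rho\ge0$ put
\[
q_\rho=q+\rho\sum_{\{i,j\}\in\mathcal E}x_ix_j .
\]
Then $q_\rho-q\in J$, so $q_\rho\notin P$. Also $q_\rho$ is nonnegative on $\X$ and vanishes on $Z_\omega$. At $p\in Z_\omega$, the optimality conditions give $\partial_iq_\rho(p)\ge0$ for all $i$, with equality unless $i\in W$ and $p_i=0$. Define
\[
Y_\rho(p)=\{i:\partial_iq_\rho(p)>0\}\subseteq W .
\]

\noindent
\textbf{Claim 2.} \emph{If $I\subseteq W$ meets $Y_\rho(p)$ for every $p\in Z_\omega$, then $\prod_{i\in I}x_i\in J$ and $|I|\ge2$.}

\smallskip
Fix $i\in I$. The equation $x_i=0$ defines a facet $G$, and $q_\rho|_G\in T(G)$. Therefore $q_\rho=\tau+x_ia$, where $a$ is a polynomial and $\tau$ is a sum of terms $s^2\prod_j\ell_j$ whose products omit $\ell_i$.

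Let $p\in Z_\omega$ with $i\in Y_\rho(p)$. Then $p_i=0$, so every term of $\tau$ vanishes at $p$. In each term, either $s(p)=0$ or there is a factor $x_j$ with $j\ne i$ and $p_j=0$. Either way its $i$th partial derivative vanishes at $p$. Hence $a(p)=\partial_iq_\rho(p)>0$.

Thus $f_i=\partial_iq_\rho$ vanishes on $\{p\in Z_\omega:a(p)\le0\}$. Since $q-x_ia=\tau-(q_\rho-q)\in P$, Claim 1 gives $f_i^{2r_i}x_i\in J$ for some $r_i$.

The polynomial $b=\sum_{i\in I}f_i^{2r_i}$ is positive on $Z_\omega$, and $b\prod_{i\in I}x_i\in J$. Claim 1, with $b$ in the role of $a$ and with $f=1$, gives $\prod_{i\in I}x_i\in J$. Finally, $I$ is not empty. If $I=\{i\}$, then $x_i\in J$ and $q_\rho=\tau+x_ia\in P$, which is false. This proves the claim.

\emph{Step 4: proof of (i).} Suppose that $\partial_iq(o)\ne0$. On each cell of $Z_\omega$, the affine function $\partial_iq$ is nonnegative and not identically zero. As the cell is open in its affine hull, the function is positive on it. Then $\{i\}$ meets every $Y_0(p)$, contrary to Claim 2. So $\nabla q(o)=0$, and every $q_\rho$ is a quadratic form in our coordinates.

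\emph{Step 5: proof of (ii).} Suppose that $|W|\le4$. We show that $q_\rho\ge0$ on $K_W$ for large $\rho$. Lemma \ref{dia}(b) then gives $q_\rho\in T\subseteq P$, which is the desired contradiction.

Let $p\in Z_\omega$ and $x\in K_W$. If $S(x)\cap Y_\rho(p)=\emptyset$, then for small $\varepsilon>0$ we have $p+\varepsilon x\in\X$ and $q_\rho(p+\varepsilon x)=\varepsilon^2q_\rho(x)$. Consequently,
\begin{equation}\label{hit}
x\in K_W,\ q_\rho(x)<0\quad\Longrightarrow\quad S(x)\text{ meets }Y_\rho(p)\text{ for every }p\in Z_\omega .
\end{equation}
We also have
\begin{equation}\label{sub}
q_\rho(x-\lambda p)=q_\rho(x)-\lambda\nabla q_\rho(p)^Tx\le q_\rho(x)\qquad(x\in K_W,\ p\in Z_\omega,\ \lambda\ge0).
\end{equation}

By \eqref{hit} and Claim 2, $q_\rho(x)\ge0$ whenever $|S(x)|\le1$. Write $q=\sigma+\tilde q$ as in Lemma \ref{dia}(a). Fix $\rho$ so large that the coefficient of $x_ix_j$ in $q_\rho-\sigma$ is nonnegative for all $\{i,j\}\in\mathcal E$.

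Suppose that $q_\rho(x)<0$ for some $x\in K_W$, and choose $x$ with $S(x)$ minimal. If $|S(x)|=2$, then $S(x)\in\mathcal E$ by \eqref{hit} and Claim 2. All coefficients of $q_\rho-\sigma$ on $S(x)$ are then nonnegative, which is impossible. Hence $|S(x)|\ge3$, and $W\setminus S(x)$ has at most one element. By the definition of $W$, some $p\in Z_\omega$ has $S(p)\subseteq S(x)$.

If $S(p)\ne\emptyset$, take $\lambda=\min_{i\in S(p)}x_i/p_i$ in \eqref{sub}. This gives a point of $K_W$ with a negative value and a smaller support, contrary to the choice of $x$.

If $S(p)=\emptyset$, take $i\in Y_\rho(p)$, which exists by \eqref{hit}. The point $e_i-\lambda p$ lies in $K_W$ and has $S(e_i-\lambda p)=\{i\}$. By \eqref{sub} its value is negative for large $\lambda$, again a contradiction. Therefore $|W|\ge5$.
\end{proof}

Transversality cannot be dropped, even for $n=3$. Let $\X$ be a right pyramid over a regular pentagon, with apex $0$. Let $q\in\Qp(\X)$ be the quadratic form of the circular cone through its five lateral edges. If $q\in T$, comparing lowest-degree terms at $0$ writes $q$ as a nonnegative combination of squares of linear forms and products of two lateral constraints. No nonzero term of this kind vanishes on all five edges.

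The next proposition shows that dimension four is the exact threshold. It adapts familiar arguments based on the Horn form
\[
H(y)=(y_1+\dots+y_5)^2-4(y_1y_2+y_2y_3+y_3y_4+y_4y_5+y_5y_1);
\]
see \cite{DDGH,LV2}. The matrix of $H$ is copositive, but it is not the sum of a positive semidefinite matrix and a nonnegative matrix \cite{HN}. For simplices, a stronger form of part (b) is proved in \cite{BKT}.

\begin{proposition}\label{horn}
Suppose that the constraints are transversal.
\begin{enumerate}
\item[(a)] If $n\ge5$, then $\Qp(\X)\not\subseteq T$.
\item[(b)] If $n\ge4$, then $\Qp(\X)\not\subseteq T_d$ for every $d$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take a vertex as the origin and its active constraints as coordinates. Then $\X\subseteq\R^n_+$, and the other constraints are positive at $0$.

(a) Suppose that $H(x_1,\dots,x_5)\in T$. The lowest-degree parts of the summands are nonnegative on $\R^n_+$, so they cannot cancel. Hence $H$ is a nonnegative combination of squares of linear forms and products $x_ix_j$, which is false.

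(b) We may assume $d\ge2$. Let $f=H(x_1,\dots,x_4,1)$, and let $T_d^+$ be the analogue of $T_d$ for the constraints $x\ge0$. In a representation of $f$ in $T_d^+$, the highest-degree parts cannot cancel, so all summands would be quadratic. Homogenizing would give the same contradiction as in (a).

Since $T_d^+$ is closed, some linear functional $\Lambda$ is nonnegative on $T_d^+$ and has $\Lambda(f)<0$. After adding a small multiple of integration over $B_n$, we may assume that $\Lambda$ is positive on $T^+_d\setminus\{0\}$.

For an index set $I$, consider the quadratic form $s\mapsto\Lambda\big(s^2\prod_{i\in I}\ell_i(\varepsilon x)\big)$ on polynomials with $2\deg s+|I|\le d$. After division by a power of $\varepsilon$, it tends to a positive definite form as $\varepsilon\downarrow0$. So for small $\varepsilon>0$, the functional $g\mapsto\Lambda(g(\varepsilon x))$ is nonnegative on $T_d$. It is negative on $f(x/\varepsilon)\in\Qp(\X)$.
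\end{proof}

Theorem \ref{main} and Proposition \ref{horn} prove the last two rows of the table in the introduction. For the four-dimensional simplex, Theorem \ref{main} gives a new proof of the result of \cite{SV} quoted there. For standard quadratic programs of any size, it gives the following test.

\begin{corollary}
Let $\lambda^*=\min\{x^TQx:x\ge0,\ e^Tx=1\}$. Suppose that no principal submatrix of $Q-\lambda^*ee^T$ has a null vector with nonzero coordinate sum and at least five zero entries. Then Schm\"udgen's hierarchy for this problem is exact at a finite level.
\end{corollary}
\begin{proof}
Put $M=Q-\lambda^*ee^T$. If no level is exact, apply Theorem \ref{main} to $x^TMx$ in the hyperplane $e^Tx=1$. Let $I$ index the vertices of the resulting face $F$. By (i), $M_{II}o_I=\mu e$ for some $\mu$, and $\mu=o^TMo=0$. By (ii), $o_I$ has at least five zero entries. This contradicts the hypothesis.
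\end{proof}

Two questions remain open. Theorem \ref{main} gives no bound on the level, and we do not know whether every three-dimensional polytope with transversal constraints has one level that is exact for all objectives, as the cube does. The proof also uses squares of arbitrary degree, so it does not decide whether the smaller hierarchy $(\K_k)$ converges finitely for every instance on $B_4$.

\begin{thebibliography}{99}

\bibitem{AB} K.M. Anstreicher and S. Burer, Computable representations for convex hulls of low-dimensional quadratic forms, \emph{Math. Program.} 124 (2010), 33--43.

\bibitem{AP} K.M. Anstreicher and D. Puges, Extended triangle inequalities for nonconvex box-constrained quadratic programming, preprint, 2025.

\bibitem{BKT} M. Bodirsky, M. Kummer and A. Thom, Spectrahedral shadows and completely positive maps on real closed fields, arXiv:2206.06312.

\bibitem{BL} S. Burer and A.N. Letchford, On nonconvex quadratic programming with box constraints, \emph{SIAM J. Optim.} 20 (2009), 1073--1089.

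\bibitem{BNW} S. Burer, K. Natarajan and R. Willemsen, On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems, preprint, 2025.

\bibitem{Di} P.H. Diananda, On non-negative forms in real variables some or all of which are non-negative, \emph{Proc. Cambridge Philos. Soc.} 58 (1962), 17--25.

\bibitem{DDGH} P.J.C. Dickinson, M. D\"ur, L. Gijben and R. Hildebrand, Scaling relationship between the copositive cone and Parrilo's first level approximation, \emph{Optim. Lett.} 7 (2013), 1669--1679.

\bibitem{HN} M. Hall and M. Newman, Copositive and completely positive quadratic forms, \emph{Proc. Cambridge Philos. Soc.} 59 (1963), 329--339.

\bibitem{Kh} A. Khajavirad, Tight semidefinite programming relaxations for sparse box-constrained quadratic programs, arXiv:2601.18545.

\bibitem{KMS} S. Kuhlmann, M. Marshall and N. Schwartz, Positivity, sums of squares and the multi-dimensional moment problem II, \emph{Adv. Geom.} 5 (2005), 583--606.

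\bibitem{LV1} M. Laurent and L.F. Vargas, On the exactness of sum-of-squares approximations for the cone of $5\times5$ copositive matrices, \emph{Linear Algebra Appl.} 651 (2022), 26--50.

\bibitem{LV2} M. Laurent and L.F. Vargas, Exactness of Parrilo's conic approximations for copositive matrices and associated low order bounds for the stability number of a graph, \emph{Math. Oper. Res.} 48 (2023), 1017--1043.

\bibitem{Ma} M. Marshall, \emph{Positive Polynomials and Sums of Squares}, American Mathematical Society, 2008.

\bibitem{Nie} J. Nie, Optimality conditions and finite convergence of Lasserre's hierarchy, \emph{Math. Program.} 146 (2014), 97--121.

\bibitem{Sch} C. Scheiderer, Sums of squares on real algebraic surfaces, \emph{Manuscripta Math.} 119 (2006), 395--410.

\bibitem{SV} M. Schweighofer and L.F. Vargas, Sum-of-squares certificates for copositivity via test states, \emph{SIAM J. Appl. Algebra Geom.} 8 (2024).

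\bibitem{Za} M. Zamani, New bounds for nonconvex quadratically constrained quadratic programming, arXiv:1902.08861.

\end{thebibliography}

\end{document}
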